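# A Sharp Accuracy Barrier for Simulating Wasserstein Proximal Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Wasserstein proximal recursion for the Fokker–Planck equation can be sampled without a curse of dimensionality. The potential on $\mathbb R^n$ is minimized at the origin and has Hessian between $I$ and $\kappa I$, with $\kappa>1$ fixed. The initial density is standard Gaussian, the step size is $h\le1$, and the inverse temperature is $\beta\ge1$. We prove that all iterates lie within Wasserstein distance $5\kappa h\sqrt{n/\beta}$ of an explicit diffusion that can be simulated at polynomial cost. In the worst case, only the constant can be improved. For all large $n$, every $h\le 1$, and $\beta$ a suitable fixed power of $n/h$, accuracy $ch\sqrt{n/\beta}$ takes $(n/h)^{\Theta(n)}$ evaluations of the potential, as a spatial grid does. In the same low-temperature regime, the critical step size for constant $L^1$ accuracy, averaged over unit time, is $n^{-1/2}$ up to a logarithm.

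## I. Introduction

Let the state $x(t)\in\mathbb R^n$ obey the stochastic differential equation (SDE)
$$dx=-\nabla\psi(x)\,dt+\sqrt{2/\beta}\,dB. \tag{1}$$
Its probability density function (PDF) solves a Fokker–Planck–Kolmogorov (FPK) equation. Caluya and Halder [1] propose to compute this PDF through the Jordan–Kinderlehrer–Otto (JKO) recursion [2]
$$\varrho_k=J_\psi\varrho_{k-1}:=\arg\min_{\varrho}\ \tfrac12W^2(\varrho_{k-1},\varrho)+h\int(\psi+\beta^{-1}\log\varrho)\varrho, \tag{2}$$
where $W$ is the 2-Wasserstein metric. Their aim is to escape the curse of dimensionality by discretizing time alone, and they solve a regularized finite-sample version of each step by a contractive iteration. Neural implementations of (2) also target high dimensions [3], [4].

In this paper, we ask how closely any method can follow (2) at polynomial cost. We require only one random point whose law approximates $\varrho_k$. A lower bound for this task applies to every representation that can be sampled, including point clouds and compositions of transport maps.

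Fix $\kappa>1$. Let $\mathcal C_\kappa$ consist of the smooth potentials with
$$\psi(0)=0,\qquad \nabla\psi(0)=0,\qquad I\preceq\nabla^2\psi\preceq\kappa I,$$
whose higher derivatives are bounded by unspecified constants. A *query* returns $\psi$ and all its derivatives at a point. Take $\varrho_0=\mathcal N(0,I)$ and $0<h\le1$, and put $N:=n/h$.

Let $Q(\delta)$ be the least query budget with the following property: for each $k\le N^2$, some adaptive randomized algorithm returns, for every $\psi\in\mathcal C_\kappa$, a point whose law is within $W$-distance $\delta$ of $\varrho_k$. Our main result is that there are $b,c,C,n_0>0$, depending only on $\kappa$, such that for $n\ge n_0$ and $\beta=N^b$,
$$Q\big(5\kappa h\sqrt{n/\beta}\big)\le N^{C},\qquad N^{n/30}\le Q\big(ch\sqrt{n/\beta}\big)\le N^{Cn}. \tag{3}$$

Thus a constant factor in accuracy separates polynomial cost from the cost of a grid, at every step size $h\le1$. In contrast, the Euler–Maruyama scheme samples (1) to any inverse polynomial accuracy at polynomial cost. The barrier is created by the time discretization. Our lower bound uses the large value of $\beta$, and we do not claim it for fixed $\beta$.

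The classical way to approximate $\varrho_k$ is by the FPK solution, with error at most $h$ times the initial slope of the free energy [5, Ch. 4]. Here that bound has order $h\sqrt n$, which misses the threshold by the factor $\sqrt\beta$. Halmos and Hanin [6] showed that, under smoothness assumptions, a flow with a Fisher information correction matches (2) to order $h^2$. Bernton [7] related proximal Langevin algorithms to a splitting of (2). Our diffusion is a Langevin equation for a Moreau envelope, as in [8], but with a periodically varying parameter. Its analysis uses a Fisher information estimate along (2), in the spirit of [9].

Known lower bounds for sampling concern other targets. For Gibbs PDFs with potentials in $\mathcal C_\kappa$ they are subpolynomial in $n$ [10], [11], and the exponential bounds of [12] require nonconvex potentials. We know of no earlier result that locates an accuracy threshold for (2).

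The reason for the barrier is that $J_\psi$, unlike the FPK semigroup, is nonlinear. Two halves of a Gaussian acquire second moments that differ by order $h$, depending on whether they evolve together or apart. We construct potentials for which this depends on collisions of a hidden function. The construction relies on the comparison principle of Jacobs, Kim and Tong [13], and on a birthday argument for small-range functions (see [14]). The general idea that a weak nonlinearity can solve hard problems goes back at least to Abrams and Lloyd [15].

Section II collects properties of $J_\psi$. Section III gives the polynomial algorithm, and Section IV gives the lower bound. Section V treats $L^1$ accuracy, inexact steps and explicitly given potentials. Section VI concludes.

*1) Notations:* Constants $c,C>0$ depend only on $\kappa$ and may change from line to line. All PDFs have finite second moments. We write $\mathrm{TV}$ for half the $L^1$ distance, $\mathcal I(\varrho)=\int|\nabla\log\varrho|^2\varrho$ for the Fisher information, and $R_\tau=(\mathrm{id}+\tau\nabla\psi)^{-1}$.

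Rescaling the state by $\sqrt\beta$ replaces $\psi$ by $\beta\psi(\cdot/\sqrt\beta)$ and preserves both $h$ and $\mathcal C_\kappa$. **From here on we use these units.** The temperature is one, the Gaussian initial PDF is $\mathcal N(0,\sigma^2I)$ with $\sigma=\sqrt\beta\ge1$, and the threshold is of order $h\sqrt n$.

*2) Preliminaries:* We use the following facts.

**(P1)** [2], [5, Ch. 10] The minimizer $\nu=J_\psi\mu$ exists and is unique. If $\nabla\Phi$ is the Brenier map from $\nu$ to $\mu$, then $h\nabla\nu=(\nabla\Phi-\mathrm{id}-h\nabla\psi)\nu$ in the sense of distributions.

**(P2)** [16, Cor. 5] The Brenier map between positive, locally Hölder PDFs on $\mathbb R^n$ is a $C^1$ diffeomorphism.

**(P3)** [17, Thm. 2.5] Suppose a weakly continuous curve of probability measures solves an FPK equation whose drift and diffusion matrix are integrable along the curve. Then it is the curve of marginals of a weak solution of the corresponding SDE.

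**(P4)** Let $\varrho$ be positive and locally Lipschitz, with $\mathcal I(\varrho)<\infty$. If $g\in L^2(\varrho)$ is a locally Lipschitz vector field with $\nabla\cdot g\ge0$, then $\mathbb E_\varrho\langle\nabla\log\varrho,g\rangle=-\mathbb E_\varrho\nabla\cdot g$. This is integration by parts with a cutoff, followed by monotone convergence.

## II. The Proximal Operator

Throughout this section, potentials belong to $\mathcal C_\kappa$.

**Lemma 1.** *The PDF $\nu=J_\psi\mu$ is positive, and the Brenier potential in (P1) can be taken to be the finite convex function*
$$\Phi=\tfrac12|\cdot|^2+h(\psi+\log\nu). \tag{4}$$
*Moreover, there are jointly distributed $X_k\sim J_\psi^k\mu$ with*
$$\mathbb E|X_k-R_h^kX_0|^2\le2\kappa N\quad\text{for all }k. \tag{5}$$

*Proof.* By (P1), $\nu\in W^{1,1}(\mathbb R^n)$ and $\mathcal I(\nu)<\infty$. Let $\Omega$ be the interior of the domain of $\Phi$. On $\Omega$, (P1) shows that $\nu$ is a constant multiple of $\exp((\Phi-|\cdot|^2/2)/h-\psi)$. Outside $\Omega$, it vanishes almost everywhere.

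Since $\Phi$ has an affine minorant, $\nu$ is bounded away from zero on bounded subsets of $\Omega$. A $W^{1,1}$ function cannot have such a jump, so $\Omega=\mathbb R^n$. This proves (4).

Convexity gives $\Delta\log\nu\ge-n(1/h+\kappa)$ as a measure. Testing against $\nu$ with a cutoff yields $\mathcal I(\nu)\le n(1/h+\kappa)\le2\kappa N$.

Couple consecutive iterates optimally, and let $s_k=\nabla\log J_\psi^k\mu$. By (4), $X_k=R_h(X_{k-1}-hs_k(X_k))$. The map $R_h$ is $(1+h)^{-1}$-Lipschitz, so the $L^2$ errors $e_k$ in (5) satisfy $e_k\le(e_{k-1}+h\sqrt{2\kappa N})/(1+h)$. Induction gives (5). ∎

Part (a) of the next lemma is a whole-space form of the principle in [13]. We prove it because (b) uses the same argument.

**Lemma 2.** *Let $\nu=J_\psi\mu$ and $\nu'=J_{\psi'}\mu'$.*

*(a) If $\psi=\psi'$ and $\alpha\mu'\le\mu$ with $\alpha>0$, then $\alpha\nu'\le\nu$.*

*(b) $\mathrm{TV}(\nu,\nu')\le\mathrm{TV}(\mu,\mu')+\int\min(1,|\psi-\psi'|)(\nu+\nu')$.*

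*(c) If $\mu=\sum p_i\mu^i$ is a mixture and the sets $E_i$ are disjoint, then*
$$\mathrm{TV}\Big(J_\psi^k\mu,\sum p_iJ_\psi^k\mu^i\Big)\le\sum p_i\,(J_\psi^k\mu^i)(E_i^c).$$

*(d) For a separable potential and a product PDF, $J_\psi$ acts on each factor separately.*

*Proof.* Let $U=\{\Phi'+h\log\alpha>\Phi\}$. For almost every $x$ with $\mu(x)\mu'(x)>0$, the optimal maps send $x$ to minimizers $y$ of $\Phi-\langle x,\cdot\rangle$ and $y'$ of $\Phi'-\langle x,\cdot\rangle$. Adding the two minimality inequalities gives $(\Phi'-\Phi)(y')\le(\Phi'-\Phi)(y)$. Thus $y'\in U$ implies $y\in U$, and
$$\alpha\nu'(U)-\nu(U)\le\int(\alpha\mu'-\mu)_+. \tag{6}$$
If $\psi=\psi'$, then $U=\{\alpha\nu'>\nu\}$, which proves (a).

For (b), take $\alpha=1$ and write
$$\mathrm{TV}(\nu,\nu')=\int_U(\nu'-\nu)+\int_U(\nu-\nu')_++\int_{U^c}(\nu'-\nu)_+.$$
Now use (6), together with $\nu'>\nu e^{\psi-\psi'}$ on $U$ and the reverse inequality on $U^c$.

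For (c), part (a) shows that both PDFs dominate $\sum p_i1_{E_i}J_\psi^k\mu^i$. For (d), the objective in (2) is at least the sum of the objectives of the marginals, with equality for products. ∎

**Lemma 3.** *If $\psi=a|x|^2/2$ and $\pi=\mathcal N(0,I/a)$, then for $j\ge1$,*
$$\mathrm{TV}(J_\psi^j\mu,\pi)\le\frac{(1+ha)^{1-j}}{2\sqrt h}\,W(\mu,\pi).$$

*Proof.* Put $\nu=J_\psi\mu$, $r=W(\mu,\pi)$ and $r'=W(\nu,\pi)$. The discrete variational inequality [5, Thm. 4.1.2] and Talagrand's inequality [18] give, in this order,
$$(1+ha)r'^2-r^2+W^2(\mu,\nu)\le-2hD_{\rm KL}(\nu\|\pi)\le-ha\,r'^2.$$
Since $W(\mu,\nu)\ge|r-r'|$, we obtain $r'\le r/(1+ha)$. Use this for the first $j-1$ steps. For the last step, taking $\pi$ as a competitor in (2) gives $D_{\rm KL}(\nu\|\pi)\le r^2/(2h)$. Pinsker's inequality completes the proof. ∎

## III. A Diffusion That Tracks the Recursion

For $t\in((k-1)h,kh]$, let $\tau(t)=kh-t$. Consider the SDE
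$$dZ_t=-\nabla\psi(R_{\tau(t)}Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0\sim\varrho_0, \tag{7}$$
and let $\zeta_k$ be the law of $Z_{kh}$. The field $\nabla\psi\circ R_\tau$ is the gradient of the Moreau envelope of $\psi$. Its Jacobian lies between $I/2$ and $\kappa I$.

In Subsections A and B, $\psi\in\mathcal C_\kappa$ and $\varrho_0$ is any positive $C^1$ PDF with finite Fisher information. Write $\mathcal I_k=\mathcal I(\varrho_k)$ and $\mathcal I_*=\max(\mathcal I_0,2\kappa n)$.

### A. Dissipation

For the $k$th step, let $\Phi$ be as in (4), and put
$$Y\sim\varrho_k,\qquad X=\nabla\Phi(Y),\qquad s=\nabla\log\varrho_k(Y),\qquad A=\nabla^2\Phi(Y).$$
By (P2), $A$ exists and is positive definite. Denote its eigenvalues by $\alpha_i$, and let
$$D_k=\mathbb E\operatorname{tr}(A+A^{-1}-2I)=\mathbb E\sum_i\frac{(\alpha_i-1)^2}{\alpha_i}.$$

**Lemma 4.** *For every $k\ge1$,*
$$D_k\le h(\mathcal I_{k-1}-\mathcal I_k)+h^2\kappa^2n,\qquad \mathcal I_k\le\mathcal I_*. \tag{8}$$

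*Proof.* Put $H=\nabla^2\psi(Y)$ and $s^-=\nabla\log\varrho_{k-1}(X)$. By (4), $hs=X-Y-h\nabla\psi(Y)$. Apply (P4) to each of $X$, $Y$ and $\nabla\psi(Y)$, first as functions of $Y$ and then as functions of $X$. This gives
$$h\mathcal I_k=\mathbb E\operatorname{tr}(I-A+hH),\qquad h\,\mathbb E\langle s^-,s\rangle=\mathbb E\operatorname{tr}(A^{-1}-I+hHA^{-1}). \tag{9}$$
Subtracting, and using $2\langle s^--s,s\rangle\le|s^-|^2-|s|^2$, we get
$$D_k\le\tfrac h2(\mathcal I_{k-1}-\mathcal I_k)+h\,\mathbb E\operatorname{tr}H(I-A^{-1}).$$
Both $(1-1/\alpha)_+^2$ and $(1-\alpha)_+^2$ are at most $(\alpha-1)^2/\alpha$. Hence the last term is at most $h\kappa\sqrt{nD_k}\le(D_k+h^2\kappa^2n)/2$, which proves the first claim.

Likewise, (9) gives $h\mathcal I_k\le\sqrt{nD_k}+h\kappa n$. If $\mathcal I_k\ge\mathcal I_{k-1}$, then $D_k\le h^2\kappa^2n$, and so $\mathcal I_k\le2\kappa n$. The second claim follows by induction. ∎

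### B. Convergence

The following bound involves neither the time horizon nor the initial potential energy.

**Theorem 5.** *For all $k$ and all $h\le1$, we have $W^2(\varrho_k,\zeta_k)\le12\kappa h^2\mathcal I_*$.*

*Proof.* We first represent the displacement interpolation of the iterates as a diffusion. On the $k$th time interval, put
$$Y_t=Y+\tau(\nabla\psi(Y)+s),\qquad A_t=I+\tfrac\tau h(A-I).$$
The map $Y\mapsto Y_t$ is a diffeomorphism with Jacobian $A_t\succ0$. For $g\in C_c^\infty$, integration by parts in $Y$ gives
$$\frac d{dt}\mathbb Eg(Y_t)=\mathbb E\big[-\langle\nabla g(Y_t),\nabla\psi(Y)\rangle+\operatorname{tr}(\nabla^2g(Y_t)A_t)\big].$$
The coefficients are integrable, since $\mathbb E\operatorname{tr}A\le n(1+h\kappa)$ by (9). By (P3), there is a process with the same one-time laws as $Y_t$ that satisfies
$$d\widehat Y_t=-\nabla\psi(Y)\,dt+\sqrt2A_t^{1/2}dB_t. \tag{10}$$
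Here $Y$, $s$ and $A_t$ are regarded as functions of $(t,\widehat Y_t)$.

Run (7) with the same initial point and the same Brownian motion. Put
$$\xi=\widehat Y_t-Z_t,\qquad p=Y-R_\tau Z_t,\qquad g=\nabla\psi(Y)-\nabla\psi(R_\tau Z_t),$$
so that $\xi=p+\tau g+\tau s$. Strong convexity and cocoercivity give $2\langle p,g\rangle\ge|p|^2+|g|^2/\kappa$. Therefore
$$2\langle\xi,g\rangle\ge|p|^2+2\tau|g|^2-\kappa\tau^2|s|^2\ge\tfrac13|\xi|^2-2\kappa h^2|s|^2.$$
Also $\mathbb E\|A_t^{1/2}-I\|_F^2\le D_k$, because $(\sqrt\alpha-1)^2\le(\alpha-1)^2/\alpha$.

The drift and noise coefficients of both SDEs are square integrable, so Itô's formula yields
$$\frac d{dt}\mathbb E|\xi|^2\le-\tfrac13\mathbb E|\xi|^2+2\kappa h^2\mathcal I_*+2D_k.$$
Let $\mathcal I(t)$ interpolate the numbers $\mathcal I_k$ linearly, and set $V=\mathbb E|\xi|^2+2h^2\mathcal I(t)$. By (8),
$$V'\le-V/3+4\kappa h^2\mathcal I_*.$$
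Since $V(0)\le2h^2\mathcal I_*$, we have $V\le12\kappa h^2\mathcal I_*$ at all times. ∎

### C. Algorithm

**Corollary 6.** *If $\varrho_0=\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$, then $\varrho_k$ can be sampled within $W$-distance $5\kappa h\sqrt n$ using $Ck(\sigma/h)\log(2\sigma/h)$ gradient queries, with $O(n)$ operations per query.*

*Proof.* Here $\mathcal I_*=2\kappa n$, so $W(\varrho_k,\zeta_k)\le\sqrt{24}\,\kappa h\sqrt n$. Apply the Euler–Maruyama scheme to (7) with a step $h'\le c$ that divides $h$.

The field $\nabla\psi\circ R_\tau$ is $\kappa$-Lipschitz and $\frac12$-strongly monotone, and its $\tau$-derivative at $x$ has norm at most $\kappa^2|x|$. The second moments of the scheme therefore stay below $C\sigma^2n$, and freezing the drift causes a mean square drift error of at most $Cn(h'+h'^2\sigma^2)$. By strong monotonicity, the mean square error under synchronous coupling obeys a bound of the same order at all times.

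Take $h'\asymp ch^2/\sigma$, and evaluate $R_\tau x$ to accuracy $ch|x|/\sigma$ by $C\log(2\sigma/h)$ gradient steps. For small $c$, the added error is below $0.1\kappa h\sqrt n$. ∎

## IV. Hard Examples

Put $a_j=1+j(\kappa-1)/6$ and $\lambda_j=1+ha_j$ for $j=1,\dots,5$. There is $\vartheta=\vartheta(\kappa)\in(0,1)$ such that
$$\lambda_j\le\lambda_{j+1}^{1-\vartheta}\quad\text{for all }h\le1\text{ and }j\le4. \tag{11}$$
Let $K$ be the first index with $\lambda_2^K\ge\sigma$. Put $L=\lceil1/h\rceil$ and $\mathcal K=\{K+L+1,\dots,K+2L\}$.

### A. A Scalar Linear System

For the potential $a_2w^2/2$ on $\mathbb R$, let $\gamma_k$ be the iterates started from $\mathcal N(0,\sigma^2)$. Let $\gamma_k^\pm$ be the iterates started from that law conditioned on $\pm w>0$, and put $\bar\gamma_k=(\gamma_k^++\gamma_k^-)/2$. A linear evolution would give $\bar\gamma_k=\gamma_k$. Denote the second moments of $\gamma_k$ and $\bar\gamma_k$ by $M_k$ and $\bar M_k$.

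**Lemma 7.** *The PDF $\gamma_k$ is a centered Gaussian. For $k\in\mathcal K$, we have $M_k\le4$ and $M_k-\bar M_k\ge c_1h$, where $c_1=c_1(\kappa)>0$.*

*Proof.* Write $\lambda=\lambda_2$. Among PDFs with a given second moment, the centered Gaussian minimizes both $\int\varrho\log\varrho$ and the distance to a centered Gaussian. This proves the first claim.

By (4), $\sqrt{M_{k-1}}=\lambda\sqrt{M_k}-h/\sqrt{M_k}$. The function $r\mapsto\lambda r-h/r$ has slope at least $\lambda$ and fixes $a_2^{-1/2}$. Hence
$$0\le\sqrt{M_k}-a_2^{-1/2}\le\sigma\lambda^{-k},$$
and $M_k\le4$ for $k\ge K$.

For $\gamma_k^+$, equation (4) reads $X=\lambda Y+hs$, where $\mathbb Es=0$ and $\mathbb EYs=-1$. Thus $\gamma_k^+$ has mean $m_k=\sqrt{2/\pi}\,\sigma\lambda^{-k}$, and its second moment, which is $\bar M_k$ by symmetry, satisfies
$$\bar M_{k-1}=\lambda^2\bar M_k-2h\lambda+h^2\mathcal I(\gamma_k^+).$$
The same identity holds for $M_k$, with $\mathcal I(\gamma_k)=1/M_k$. The Cramér–Rao inequality gives
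$$\mathcal I(\gamma_k^+)\ge\frac1{\bar M_k-m_k^2}\ge\frac1{\bar M_k}+\frac{m_k^2}{\bar M_k^2}.$$

Set $\Gamma_k=M_k-\bar M_k$ and $\varphi(M)=\lambda^2M+h^2/M$. Subtracting the two identities yields
$$\varphi(M_k)-\varphi(\bar M_k)\ge\Gamma_{k-1}+h^2m_k^2/\bar M_k^2.$$
The function $\varphi$ increases on $[h/\lambda,\infty)$, which contains $M_k$. Since $\Gamma_0=0$, induction gives $\Gamma_k\ge0$, and consequently
$$\lambda^2\Gamma_k\ge\Gamma_{k-1}+h^2m_k^2/M_k^2.$$
For $K\le k\le K+2L$, the last term is at least $ch^2$. Sum over $L$ steps and use $\lambda^L\le e^{2\kappa}$. ∎

### B. A Nonlinear System

Split the state as $x=(u,w,v)\in(\mathbb R^2)^m\times\mathbb R^d\times\mathbb R^l$, where $n=2m+d+l\ge n_0$, $m,d\ge1$ and $l\ge2$. The block $u$ supplies randomness and is later forgotten. The block $w$ contains $d$ copies of the scalar system. The direction of $v$ serves as a memory.

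Cut each of the $m$ planes into $q=2\lfloor N/2\rfloor$ equal sectors. The *label* of $x$ is the pair $(z,\varepsilon)\in\{1,\dots,q\}^m\times\{\pm\}^d$ formed by the sectors of $u$ and the signs of $w$. Under $\varrho_0$ it is uniformly distributed.

Let $\mathcal E$ be the set of unit vectors obtained by normalizing $(1,y/q)$ for $y\in\{1,\dots,q\}^{l-1}$. The lines they span make pairwise angles of at least $1/(ql)\ge N^{-2}$. Hence the open double cones $E_e$ of half-angle $N^{-2}/3$ around the vectors $e\in\mathcal E$ are disjoint.

For integers $b_1\ll b_2\ll b_3$ depending only on $\kappa$, set
$$\sigma=N^{b_3},\qquad r_1=\sigma N^{-b_2},\qquad r_0=r_1N^{-b_1}.$$
Choose the following smooth functions.

- $U$ satisfies $U(0)=U'(0)=0$. Its second derivative is nondecreasing, equals $a_1$ on $[0,r_1]$, and equals $a_5$ on $[2r_1,\infty)$. Thus $U'(r)\ge a_4r$ for $r\ge8r_1$.
- $\omega$ takes values in $[0,1]$, vanishes outside $(r_0,r_1)$, and equals one on $[2r_0,r_1/2]$. It satisfies $r|\omega'|+r^2|\omega''|\le C$.
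- $\chi_{z,\varepsilon}(u,w)$ is a product of cutoffs, one for each sector and half-line in the label. Each factor vanishes within distance $Nr_1$ of the complement of its cell, and equals one beyond distance $3Nr_1$. Mollified indicators give $|\nabla\chi_{z,\varepsilon}|\le C/r_1$ and $\|\nabla^2\chi_{z,\varepsilon}\|\le C/r_1^2$.

For a function $f$ from labels to $\mathcal E$, define
$$\psi_f=\frac{a_3}2|u|^2+\frac{a_2}2|w|^2+U(|v|)-\frac\eta2\,\omega(|v|)\sum_{z,\varepsilon}\chi_{z,\varepsilon}(u,w)\langle v,f(z,\varepsilon)\rangle^2. \tag{12}$$
For $e\in\mathcal E$, let $\psi^e$ be the separable potential obtained by replacing the sum with $\langle v,e\rangle^2$.

At most one summand is nonzero near any point, and $|v|\le r_1$ on the support of $\omega(|v|)$. The last term of (12) therefore has Hessian norm at most $C\eta$, while the remaining terms have Hessian between $a_1I$ and $a_5I$. For a small constant $\eta>0$, both $\psi_f$ and $\psi^e$ belong to $\mathcal C_\kappa$. A query to $\psi_f$ can be answered with one value of $f$.

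Call an initial point $x_0$ *good* if, with $e$ the value of $f$ at its label:

- each planar block of $u_0$ and each coordinate of $w_0$ is at distance at least $\sigma N^{-13}$ from the boundary of its cell;
- $|v_0|\le\sigma N$ and $|\langle v_0,e\rangle|\ge\sigma N^{-11}$.

A union bound shows that $x_0\sim\varrho_0$ is good with probability at least $1-N^{-10}$.

**Lemma 8.** *The exponents $b_i$ can be chosen so that the following holds. Let $x_0$ be good, with $e$ as above, and let $x_k=R_h^kx_0$ for the potential $\psi^e$.*

*(a) For every $k$, we have $\psi_f=\psi^e$ on the ball of radius $N^6$ around $x_k$.*

*(b) For $k\in\mathcal K$, the ball of radius $N^6$ around $v_k$ lies in $E_e$.*

*Proof.* We have $u_k=\lambda_3^{-k}u_0$ and $w_k=\lambda_2^{-k}w_0$. The ratio $|v_{k-1}|/|v_k|$ always lies in $[1+h,1+h\kappa]$. It is at least $\lambda_4$ if $|v_k|\ge8r_1$, and it equals $\lambda_1$ if $|v_k|\le r_0$. We take $b_3\ge b_1+b_2+7$, so that $r_0\ge2N^6$.

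(a) If $|v_k|\le r_0/2$, then $\omega$ vanishes on the ball. Otherwise write $k=k'+k''$, where $k'$ counts the steps ending with $|v_j|\ge8r_1$. Then $\lambda_4^{k'}\le N^{b_2+1}$ and $(1+h)^{k''}\le N^{b_1+1}$. By (11) and $\lambda_3\le(1+h)^\kappa$,
$$\lambda_3^k\le N^{(1-\vartheta)(b_2+1)+\kappa(b_1+1)}\le N^{b_2-15}, \tag{13}$$
provided $b_2$ is large compared with $b_1$. Every block of $(u_k,w_k)$ is thus at distance at least $N^2r_1\ge3Nr_1+N^6$ from the boundary of its cell. The relevant cutoff equals one on the ball.

(b) The $v$-gradient of $\psi^e$ has the form $a(v)v-\eta\,\omega(|v|)\langle v,e\rangle e$, with a scalar $a(v)\in[1+\eta,\kappa]$. Hence the tangent $t_k$ of the angle between $v_k$ and the line $\mathbb Re$ satisfies
$$t_k=t_{k-1}\Big(1-\frac{h\eta\,\omega(|v_k|)}{1+ha(v_k)}\Big),\qquad t_0\le N^{12}.$$

For $k\ge K$, inequality (13) fails, so $|v_k|\le r_0/2$. Since $|v_0|\ge r_1$, the trajectory has crossed the shell where $\omega=1$, spending at least $\log(N^{b_1}/4)/(h\kappa)-1$ steps there. Therefore $t_k\le N^{-3}$ if $b_1$ is large.

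Finally, for $k\in\mathcal K$, (11) gives
$$|v_k|\ge r_0\lambda_1^{-k}\ge c\,\sigma^\vartheta N^{-b_1-b_2}\ge N^9$$
if $b_3$ is large. Every point of the ball then makes an angle of at most $3N^{-3}$ with $\mathbb Re$. ∎

Let the label be uniform. Call $f$ *revealing* if $\varepsilon$ can be guessed from $f(z,\varepsilon)$ with error probability at most $N^{-7}$. Call $f$ *hiding* if the law of $(f(z,\varepsilon),\varepsilon)$ is within total variation $N^{-7}$ of the product of its marginals.

**Proposition 9.** *Let $\varrho_k=J_{\psi_f}^k\mathcal N(0,\sigma^2I)$ with $k\in\mathcal K$. The $w$-marginal of $\varrho_k$ is within total variation $N^{-6}$ of $\bar\gamma_k^{\otimes d}$ if $f$ is revealing, and of $\gamma_k^{\otimes d}$ if $f$ is hiding.*

*Proof.* Decompose $\varrho_0=\sum_ep_e\mu^e$ according to the value of $f$. Then $\mu^e=\nu^e\otimes\mathcal N(0,\sigma^2I_l)$, where $\nu^e$ is a PDF in $(u,w)$. Put $\delta_e=\mu^e(\text{not good})+N^{-10}$, so that $\sum p_e\delta_e\le2N^{-10}$.

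By Lemma 8(a), the deterministic trajectories of $\psi_f$ and $\psi^e$ from a good point coincide. By (5) and Chebyshev's inequality, each of $J_{\psi_f}^j\mu^e$ and $J_{\psi^e}^j\mu^e$ gives mass at most $\delta_e$ to $\{\psi_f\ne\psi^e\}$. Lemma 2(b) shows that they differ by at most $2k\delta_e$ in total variation at step $k$.

By Lemma 8(b), $J_{\psi_f}^k\mu^e$ gives mass at most $\delta_e$ to $\{v\notin E_e\}$. We have $k\le N^2$ for $n\ge n_0$. Lemma 2(c) and (d) now show that the $(u,w)$-marginal of $\varrho_k$ is within $N^{-7}$ of
$$\sum_ep_e\,J_0^k\nu^e, \tag{14}$$
where $J_0$ is the proximal operator for $a_3|u|^2/2+a_2|w|^2/2$.

Write $\gamma_j^\varepsilon=\bigotimes_i\gamma_j^{\varepsilon_i}$. Conditioning on the signs gives
$$\nu^e=\sum_\varepsilon p(\varepsilon\mid e)\,\nu^{e,\varepsilon}\otimes\gamma_0^\varepsilon,$$
where $\nu^{e,\varepsilon}$ is a PDF in $u$.

*Revealing case.* On average over $e$, the PDF $\nu^e$ is within $N^{-7}$ of its most likely component, with signs $\varepsilon(e)$. By Lemma 2(b) and (d), the $w$-marginal of (14) is within $N^{-7}$ of $\sum p_e\gamma_k^{\varepsilon(e)}$. The law of $\varepsilon(e)$ is within $N^{-7}$ of uniform, and $2^{-d}\sum_\varepsilon\gamma_k^\varepsilon=\bar\gamma_k^{\otimes d}$. This proves the first claim.

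*Hiding case.* Let $j<K$ be the last index with $\sigma\lambda_2^{-j}\ge N^{20}$. For large $b_3$, (11) gives $\sigma\lambda_3^{1-j}\le N^{-10}$. At step $j$, two facts hold.

First, $\gamma_j^\varepsilon$ has mass at most $N^{-9}$ outside its orthant. This follows from (5), since a coordinate of initial size at least $\sigma N^{-13}$ has deterministic size at least $N^7$ at step $j$.

Second, the $j$th iterate of $\nu^{e,\varepsilon}$ is on average within total variation $N^{-9}$ of $\pi=\mathcal N(0,I/a_3)$. This follows from Lemma 3, since the average of $W(\nu^{e,\varepsilon},\pi)$ is at most $2\sigma\sqrt n$.

Consequently, with average total variation errors at most $CN^{-7}$,
$$J_0^j\nu^e\ \approx\ \pi\otimes\sum_\varepsilon p(\varepsilon\mid e)\gamma_j^\varepsilon\ \approx\ \pi\otimes2^{-d}\sum_\varepsilon\gamma_j^\varepsilon\ \approx\ \pi\otimes\gamma_j^{\otimes d}.$$
The first and last approximations use Lemma 2(c) and (d). The middle one uses that $f$ is hiding. Apply $J_0^{k-j}$ and use Lemma 2(b) and (d) to finish. ∎

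### C. Query Complexity

**Theorem 10.** *For every $\kappa>1$, there are $b,c,C,n_0>0$ such that, in the original units, (3) holds for all $n\ge n_0$ and $0<h\le1$, with $\beta=(n/h)^b$. The lower bound already holds at a time $kh\le C\log(n/h)$.*

*Proof.* Take $b=2b_3$. The polynomial bound is Corollary 6, and the bound $N^{Cn}$ is proved in the Appendix.

For the lower bound, take $m=d=\lfloor n/7\rfloor$, so that $|\mathcal E|\ge q^{3d}$. Put $r=\lceil q^{d/2}\rceil$, and consider two distributions of $f$.

In the first, $f$ is uniformly random. It is injective, and hence revealing, except with probability $(2q)^{2d}/q^{3d}=(4/q)^d$.

In the second, $f=f_2\circ f_1$, where $f_1$ maps labels to $\{1,\dots,r\}$, $f_2$ maps $\{1,\dots,r\}$ to $\mathcal E$, and the two are independent and uniformly random. For each $\varepsilon$, the law of $f_1(z,\varepsilon)$ is the empirical measure of $q^d$ uniform samples. Its expected total variation distance from uniform is at most $\frac12\sqrt{r/q^d}\le q^{-d/4}$. By Markov's inequality, $f$ is hiding except with probability $q^{-d/8}$.

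The answers to adaptive queries under the two distributions can be coupled until two distinct queried labels collide under $f_1$. Hence $Q'$ queries distinguish the distributions with advantage at most
$$Q'^2/r. \tag{15}$$

Fix $k\in\mathcal K$ and let $g(x)=\min(|w|,N)$. Proposition 9 and a Gaussian tail bound give
$$\mathbb E_{\varrho_k}g^2\ge dM_k-2N^{-4}\ \text{ if $f$ is hiding},\qquad \mathbb E_{\varrho_k}g^2\le d\bar M_k+N^{-4}\ \text{ if $f$ is revealing}.$$
By Lemma 7, the square roots of these two bounds differ by at least $c_2h\sqrt n$.

Since $g$ is 1-Lipschitz, the map $\varrho\mapsto(\mathbb E_\varrho g^2)^{1/2}$ is 1-Lipschitz for $W$. A sampler of accuracy $c_2h\sqrt n/3$ therefore preserves a gap of at least $c/N^2$ in $\mathbb Eg^2$. As $g^2\le N^2$, averaging $N^9$ independent runs identifies the case with error probability at most $C/N$.

By (15), $(N^9Q)^2\ge r/2$. Since $q\ge N/2$ and $d=\lfloor n/7\rfloor$, this gives $Q\ge N^{n/30}$ for $n\ge n_0$. ∎

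## V. Extensions

### A. Accuracy in $L^1$

The convergence of (2) quoted in [1] is in $L^1$. In that norm, the barrier becomes a condition on the step size.

**Theorem 11.** *Let $\varrho_0=\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$.*

*(a) For every $\psi\in\mathcal C_\kappa$, the average of $\mathrm{TV}(\varrho_k,\zeta_k)$ over any $L$ consecutive indices is at most $Ch\sqrt n\log(2/h)$.*

*(b) Let $\sigma=N^{b_3}$, $n\ge n_0$ and $C/\sqrt n\le h\le1$. A sampler whose total variation error, averaged over $k\in\mathcal K$, is at most $1/3$ for every $\psi\in\mathcal C_\kappa$ needs at least $N^{n/30}$ queries.*

*Proof.* (a) We may assume $h\sqrt n\le1$. Let $P_{t,r}$ be the transition operators of (7). Synchronous coupling gives
$$|\nabla P_{t,r}g|\le e^{-(r-t)/2}P_{t,r}|\nabla g|.$$
Together with the identity $P_{t,r}g^2-(P_{t,r}g)^2=2\int_t^rP_{t,t'}|\nabla P_{t',r}g|^2dt'$, this implies $2(r-t)|\nabla P_{t,r}g|^2\le P_{t,r}g^2$. Summing over the components of a bounded vector field $G$ yields
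$$\|\nabla P_{t,r}G\|_F\le(r-t)^{-1/2}\sup|G|. \tag{16}$$

Let $g\in C_c^\infty$ with $|g|\le1$. Put $T=kh$, $g_t=P_{t,T}g$ and $\theta=T-t$. The scalar bounds above give $|\nabla g_t|\le C\theta^{-1/2}e^{-\theta/3}$.

Let $H_t$ be the Jacobian of $\nabla\psi\circ R_{\tau(t)}$. Differentiating the backward equation gives
$$\nabla g_t=P_{t,r}\nabla g_r-\int_t^rP_{t,t'}(H_{t'}\nabla g_{t'})\,dt'.$$
Taking $r=t+\theta/2$ and applying (16), we obtain $\|\nabla^2g_t\|_F\le C\theta^{-1}e^{-\theta/7}$.

Itô's formula for (10) now gives
$$\mathbb E_{\varrho_k}g-\mathbb E_{\zeta_k}g=\int_0^T\mathbb E\Big[\big\langle\nabla g_t,\nabla\psi(R_\tau\widehat Y_t)-\nabla\psi(Y)\big\rangle+\operatorname{tr}\big(\nabla^2g_t\,(A_t-I)\big)\Big]dt,$$
with the derivatives of $g_t$ evaluated at $\widehat Y_t$. Since $Y=R_\tau(\widehat Y_t-\tau s)$, the drift difference is at most $\kappa h|s|$. By (8), it contributes at most $Ch\sqrt n$.

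For the other term, let $y=\|A-I\|_F$. Then $y^2\le(1+y)\operatorname{tr}(A+A^{-1}-2I)$, so $\mathbb Ey\le\sqrt{D_j}+D_j$ on the $j$th step. On that step, $A_t-I=(\tau/h)(A-I)$ and $\tau/\theta\le1/(k-j+1)$. Hence
$$\mathrm{TV}(\varrho_k,\zeta_k)\le Ch\sqrt n+C\sum_{j=1}^k\frac{e^{-(k-j)h/7}}{k-j+1}\big(\sqrt{D_j}+D_j\big).$$
By (8), the average of $D_j$ over $L$ consecutive indices is at most $3\kappa^2h^2n$. The weights in the sum add up to at most $C\log(2/h)$. Averaging over $k$ proves (a).

(b) Lemma 2(a) gives $\gamma_k^\pm\le2\gamma_k$, so both $\gamma_k$ and $\bar\gamma_k$ have fourth moment at most $96$ for $k\in\mathcal K$. By Proposition 9 and Chebyshev's inequality, if $h^2d\ge C$, the test
$$|w|^2/d\ge M_k-c_1h/2 \tag{17}$$
separates hiding from revealing functions with error at most $0.01$, using one exact sample of $\varrho_k$. Applied to the sampler at a uniformly random $k\in\mathcal K$, it distinguishes the two distributions in Theorem 10 with advantage at least $1/4$. Now use (15). ∎

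By Girsanov's theorem and the drift error bound in Corollary 6, $\zeta_k$ can also be sampled to any fixed total variation accuracy at polynomial cost. The task in (b) therefore has polynomial cost when $h\le c/(\sqrt n\log n)$.

### B. Inexact Proximal Steps

Implementations minimize (2) only approximately; see [19] for a convergence theory. If $\nu=J_\psi\mu$, then by (4) the function $-h(\psi+\log\nu)$ is a Kantorovich potential. By duality, the objective at any $\varrho$ exceeds its minimum by at least $hD_{\rm KL}(\varrho\|\nu)$.

Suppose each step is solved with objective error at most $h\epsilon$. Pinsker's inequality and Lemma 2(b) place the $k$th inexact iterate within total variation $k\sqrt{\epsilon/2}$ of $\varrho_k$. Thus, under its hypotheses, Theorem 11(b) applies to sampling from any implementation with $\epsilon\le ch^2/\log^2N$.

### C. Explicitly Given Potentials

The difficulty persists when the algorithm knows the whole potential, unless every problem with a statistical zero-knowledge proof is solvable in randomized polynomial time.

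**Corollary 12.** *Fix rational $\kappa>1$ and $0<h\le1$. Suppose a randomized polynomial-time algorithm, given a Boolean circuit for $f$ and an index $k\in\mathcal K$, samples $J_{\psi_f}^k\mathcal N(0,\sigma^2I)$ within total variation $1/3$, up to inverse polynomial rounding. Then $\mathrm{SZK}\subseteq\mathrm{BPP}$.*

*Proof.* By [20], the following promise problem is complete for SZK. Given circuits $F_+$ and $F_-$ of size polynomial in $t$, decide whether their output laws on uniform inputs are at total variation distance at most $2^{-t}$ or at least $1-2^{-t}$.

Pad both circuits to $\ell\ge t$ input and output bits. Take $d=\lceil C/h^2\rceil$, $m=d\ell$ and $l=d\ell+1$. Since $q$ is even, the parities of $z$ provide $d$ independent uniform inputs $y_1,\dots,y_d$. Let $f(z,\varepsilon)$ encode
$$\big(F_{\varepsilon_1}(y_1),\dots,F_{\varepsilon_d}(y_d)\big).$$
For large $t$, we have $2d\,2^{-t}\le N^{-7}$. Thus $f$ is hiding in the first case and revealing in the second. The number $M_k$ is computable from its scalar recursion, and test (17) decides the problem with error bounded away from $1/2$. ∎

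## VI. Conclusions

For well-conditioned convex potentials and standard Gaussian initial data, the proximal recursion stays within $O(h\sqrt{n/\beta})$ of an ordinary diffusion at all times. At polynomially low temperature, no algorithm can beat a small constant multiple of this accuracy, in the worst case, without $(n/h)^{\Omega(n)}$ queries. In that regime, a scalable implementation cannot follow the recursion more than a constant factor better than independent sample paths of (7) do. The result concerns the recursion itself and does not limit how well such an implementation may approximate the FPK solution. Whether a similar barrier exists at fixed temperature is not settled here.

## Appendix: The Grid Bound

We first bound moments. By (5), the second moments of the iterates are at most $N^C$. Let $g$ be convex, radial and increasing, with Lipschitz gradient. By (4), convexity, (P4) and $\langle\nabla g,\nabla\psi\rangle\ge0$,
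$$\mathbb E_{\varrho_{k-1}}g\ge\mathbb E_{\varrho_k}g-h\,\mathbb E_{\varrho_k}\Delta g.$$
Approximate $|x|^4$ from below by such functions with $\Delta g\le(4n+8)|x|^2$. It follows that fourth moments are at most $N^C$ for $k\le N^2$, uniformly over $\mathcal C_\kappa$.

For a large constant $a$, query $\psi$ on a grid of mesh $N^{-3a}$ in $[-N^a,N^a]^n$, and round the values to multiples of $N^{-a}$. This takes $N^{Cn}$ queries. Choose $\widehat\psi\in\mathcal C_\kappa$ with the same rounded values, and output a sample of $\widehat\varrho_k=J_{\widehat\psi}^k\varrho_0$. This needs no further queries; we do not bound its computation time.

On the cube, $|\psi-\widehat\psi|\le N^{2-a}$. Lemma 2(b) and Chebyshev's inequality give $\mathrm{TV}(\varrho_k,\widehat\varrho_k)\le N^{C-a}$, with $C$ independent of $a$. By Cauchy–Schwarz and the fourth moment bound,
$$W^2(\varrho_k,\widehat\varrho_k)\le2\int|x|^2|\varrho_k-\widehat\varrho_k|\le N^{C-a/2}.$$
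This is below $c^2h^2n$ when $a$ is large. ∎
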